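# Proper Losses and the Calibrated GAN Game: One Inequality Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational objective of a Generative Adversarial Network (GAN) is in general only a lower bound on a divergence between real and fake data. The main theorem of Nock and Guillame-Bert (2022) shows that for a *proper* loss and a *calibrated* discriminator, this objective equals both the discriminator's information and an $f$-divergence on the events the discriminator can distinguish. It also gives the generator's loss in closed form. We derive the whole theorem from the inequality that defines properness, multiplied by a positive number. The proof differentiates no loss and uses no theorem of convex analysis. It needs neither strict properness nor symmetry, and it covers the predictions $0$ and $1$ made at pure leaves of a decision tree.

## 1 Introduction

GANs train a generator against a classifier that separates real from fake observations (Goodfellow et al., 2014). The value of this game can be described by a variational bound on an $f$-divergence (Nguyen et al., 2010; Nowozin et al., 2016). It can also be described by the drop in risk that the classifier achieves, its *information* (DeGroot, 1962; Österreicher and Vajda, 1993; Reid and Williamson, 2011; Williamson and Cranko, 2024). Proper losses are known to connect the two descriptions (Nock et al., 2017, Section 4; Tan et al., 2019; Gao et al., 2020). Nock and Guillame-Bert (2022, Section 4), hereafter NGB, base their generative trees on an exact form of this connection, valid for every calibrated discriminator and so for decision trees (DTs).

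NGB's proof imports one equality from Reid and Williamson (2011). It then shows that $f$ is strictly convex and lower semicontinuous, in order to use $f^{\star\star}=f$. It identifies the partial losses with Bregman divergences through a first-order condition. Finally, it computes $f^\star$ by solving a maximisation problem and inverting a partial loss.

The shortest alternative we know combines three published results:

- the identity between information and divergence (Reid and Williamson, 2011);
- the equality case of the variational bound (Nguyen et al., 2010);
- Savage's representation of proper losses (Reid and Williamson, 2010).

One must then still differentiate $f$ through the Bayes risk, and deal with the predictions $0$ and $1$. We give a proof that needs none of the three results, with two benefits.

**On the proof**, properness says that certain lines, whose coefficients are given by the partial losses, lie below $f$ and touch it. The slope of such a line is $f'$, its intercept is $-f^\star\circ f'$, and integrating the equality at the point of contact gives both equalities of the theorem at once.

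**On assumptions**, strictness and symmetry disappear, and continuity replaces differentiability. The loss may be unbounded, and neither measure need be absolutely continuous with respect to the other. Symmetry was already dropped in the later boosting analysis of Nock and Guillame-Bert (2024).

The ideas we use are classical. Viewing a proper loss as a family of supporting lines goes back to McCarthy (1956) and Savage (1971). The closest precedent is Nguyen et al. (2009, Eq. (6)), who write $f$ as an envelope of lines to relate Bayes risks to divergences and who also link the loss to $f^\star$. Balsubramani (2017) applies that envelope to GANs. Squeezing a difference quotient between two optimality inequalities is the usual envelope argument of mechanism design (Myerson, 1981). Our contribution is to obtain every part of NGB's theorem from a single such inequality. All proofs are in the Appendix, and none relies on a cited result.

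## 2 Basic definitions

A *binary task* $\mathsf B=(\pi,\mathrm P,\mathrm N)$ consists of a prior $\pi\in(0,1)$ and two probability measures on a measurable space $\mathcal X$, for real and fake observations respectively. Its mixture is $\mathrm M=\pi\mathrm P+(1-\pi)\mathrm N$. A *posterior* is a measurable map $\eta:\mathcal X\to[0,1]$. The *Bayes posterior* $\eta^*$ is characterised by

$$
\pi\,\mathrm{dP}=\eta^*\,\mathrm{dM},\qquad (1-\pi)\,\mathrm{dN}=(1-\eta^*)\,\mathrm{dM}. \tag{1}
$$

We write $\mathrm{dP}/\mathrm{dN}$ for the density of the part of $\mathrm P$ that is absolutely continuous with respect to $\mathrm N$. Throughout, $0\cdot(\pm\infty)=0$.

## 3 Loss functions involved

The objects in this section are those of NGB, with a wider class of losses.

**Calibrated posteriors.** For a posterior $\eta$, let $\mathrm P_\eta,\mathrm N_\eta,\mathrm M_\eta$ be the restrictions of $\mathrm P,\mathrm N,\mathrm M$ to the $\sigma$-algebra generated by $\eta$. Put $\mathsf B_\eta=(\pi,\mathrm P_\eta,\mathrm N_\eta)$.

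**Definition 1.** A posterior $\tilde\eta$ is **calibrated** if $\tilde\eta=\pi\,\mathrm{dP}_{\tilde\eta}/\mathrm{dM}_{\tilde\eta}$, that is, if it is the Bayes posterior of $\mathsf B_{\tilde\eta}$.

For example, a DT predicting $\pi\mathrm P(C)/\mathrm M(C)$ on each leaf $C$ is calibrated, because every event that its prediction generates is a union of leaves.

**Losses for class probability estimation.** A loss is a pair of *partial losses* $\ell_1,\ell_{-1}:[0,1]\to\mathbb R\cup\{+\infty\}$, finite on $(0,1)$. The risk of predicting $u$ when the truth is $v$, and the Bayes risk, are

$$
L(u,v)=v\,\ell_1(u)+(1-v)\,\ell_{-1}(u),\qquad \underline L(v)=\inf_u L(u,v).
$$

The loss is *proper* if

$$
\underline L(v)=L(v,v)\le L(u,v)\qquad\text{for all }u,v\in[0,1], \tag{2}
$$

and *strictly proper* if the inequality is strict for $u\ne v$.

**Definition 2.** A loss is **admissible** if it is proper, its partial losses are continuous as extended-real functions, and $\ell_1(1)=\ell_{-1}(0)=0$.

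NGB assume a strictly proper, differentiable loss with $\ell_1(u)=\ell_{-1}(1-u)$ and $\ell_{-1}(0)=0$. All such losses are admissible, including the log and Matusita losses with their infinite endpoint values.

Taking $v\in\{0,1\}$ in (2) shows that admissible partial losses are nonnegative. Taking $u=1/2$ then shows that $\underline L$ is bounded.

**Losses for measure estimation.** For $t\in[0,\infty)$, let

$$
f(t)=\underline L(\pi)-(\pi t+1-\pi)\,\underline L\!\left(\frac{\pi t}{\pi t+1-\pi}\right). \tag{3}
$$

This function, denoted $f^\pi$ by NGB, is due to Österreicher and Vajda (1993).

**Definition 3.** The **information** of a calibrated posterior and the **information** of a task are, respectively,

$$
\Delta\underline{\mathbb L}(\tilde\eta,\mathrm M)=\underline L(\pi)-\mathbb E_{\mathrm M}[L(\tilde\eta,\tilde\eta)],
\qquad
\mathbb I(\mathsf B)=\int f\!\left(\frac{\mathrm{dP}}{\mathrm{dN}}\right)\mathrm{dN}.
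$$

**Losses for the adversarial game.** The *density ratio* and *likelihood ratio* of a posterior $\eta$ are the $[0,\infty]$-valued functions

$$
\rho=\frac{1-\eta}{\eta},\qquad r=\frac{1-\pi}{\pi}\cdot\frac1\rho. \tag{4}
$$

Let $f^\star(y)=\sup_{0\le t<\infty}\{ty-f(t)\}$. At the endpoints, $f'(0)$ means the right derivative, possibly $-\infty$, and $f'(\infty)$ means $\lim_{z\to\infty}f'(z)$. The existence of $f'$ is part of what we prove.

**Definition 4.** Put $G=f^\star\circ f'$. The **generator risk** is $-\mathbb E_{\mathrm N}[G(r)]$, and the **discriminator risk** is

$$
\mathbb H(r\mid\mathsf B)=\mathbb E_{\mathrm N}[G(r)]-\mathbb E_{\mathrm P}[f'(r)].
$$

NGB's theorem consists of (5) and (6) below, for their class of losses.

**Theorem 1.** *Fix an admissible loss and a binary task $\mathsf B$. Every calibrated posterior $\tilde\eta$, with likelihood ratio $\tilde r$, satisfies*

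$$
\Delta\underline{\mathbb L}(\tilde\eta,\mathrm M_{\tilde\eta})
=-\mathbb H(\tilde r\mid\mathsf B_{\tilde\eta})
=\mathbb I(\mathsf B_{\tilde\eta}), \tag{5}
$$

*and these quantities are finite. Moreover, for all $r,\rho\in[0,\infty]$ related by (4),*

$$
G(r)=-\underline L(\pi)+(1-\pi)\,\ell_{-1}\!\left(\frac1{1+\rho}\right), \tag{6}
$$

$$
f'(r)=-\pi\,\ell_1\!\left(\frac1{1+\rho}\right). \tag{7}
$$

The proof is in Appendix I.1.

**Remark 1.** NGB draw two further facts from their proof, and both remain available. Their formula for the conjugate follows from (6) and (7), in the form

$$
f^\star(-\pi\ell_1(u))=-\underline L(\pi)+(1-\pi)\,\ell_{-1}(u),\qquad u\in[0,1].
$$

The partial losses are also monotone. Indeed, $f'$ is nondecreasing by (11) below and $f^\star$ is nondecreasing by definition, so $\ell_1$ is nonincreasing and $\ell_{-1}$ is nondecreasing.

**Remark 2.** When $\mathrm P$ has a part singular to $\mathrm N$, the general definition of an $f$-divergence adds $f'(\infty)$ times the mass of that part. By (7), $f'(\infty)=0$, so Definition 3 agrees with the general definition.

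**The slack without calibration.** The same formulas give the exact gap in the variational bound. The gap is the classifier's regret, as in Menon and Ong (2016). On $\mathsf B_\eta$, it is the calibration term of DeGroot and Fienberg (1983).

**Lemma 1.** *For an admissible loss and any posterior $\eta$ with likelihood ratio $r$,*

$$
\mathbb I(\mathsf B)+\mathbb H(r\mid\mathsf B)=\mathbb E_{\mathrm M}\big[L(\eta,\eta^*)-\underline L(\eta^*)\big]\ \ge 0. \tag{8}
$$

*If the loss is also strictly proper, then $-\mathbb H(r\mid\mathsf B_\eta)=\mathbb I(\mathsf B_\eta)$ holds if and only if $\eta$ is calibrated.*

The proof is in Appendix I.2.

## 4 Copycat training of the generator

NGB (Section 5.2) transfer boosting rates from the discriminator to the generator through a second identity, which they prove with the scaled Bregman theorem. It is also a direct consequence of Theorem 1.

Let $\mathrm U$ be the uniform probability measure, let $\mathrm P\ll\mathrm U$, and put $\mathsf B=(\pi,\mathrm P,\mathrm U)$. Consider a DT whose leaves have positive $\mathrm U$-measure, and let $\tilde\eta$ be its calibrated posterior for $\mathsf B$. The *copycat* generator picks a leaf $C$ with probability $\mathrm P(C)$ and samples uniformly inside it. Its density on $C$ with respect to $\mathrm U$ is $\mathrm P(C)/\mathrm U(C)$, which is the likelihood ratio $\tilde r$ of $\tilde\eta$.

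Write $B_f(t\,\|\,z)=f(t)-f(z)-(t-z)f'(z)$. NGB define their *likelihood ratio risk* using $\pi B_F$, for a function $F$ satisfying $\pi F=f-\underline L(\pi)$. That risk is therefore the left side of (9).

**Lemma 2.** *For an admissible loss,*

$$
\mathbb E_{\mathrm U}\!\left[B_f\!\left(\frac{\mathrm{dP}}{\mathrm{dU}}\,\Big\|\,\tilde r\right)\right]
=\mathbb I(\mathsf B)-\mathbb I(\mathsf B_{\tilde\eta}). \tag{9}
$$

The proof is in Appendix I.3.

## 5 Discussion and Conclusion

The game evaluates $f^\star$ only at slopes of $f$, and at those slopes properness already identifies the supremum. There is thus no optimisation problem to solve and no function to invert, which is why strictness can be dropped. Each remaining hypothesis has a visible role. Properness supplies the lines, continuity makes their slopes derivatives, $\ell_1(1)=0$ removes the singular part of $\mathrm P$, and calibration supplies the change of measure. NGB's convergence rates are separate results, which we have not revisited.

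# Appendix

## I Appendix on proofs

### I.1 Proof of Theorem 1

For $z\in[0,\infty]$, let $u_z=\pi z/(\pi z+1-\pi)$, with $u_\infty=1$. This is the prediction whose likelihood ratio is $z$, so $u_r=1/(1+\rho)$ in (4). Put

$$
a(z)=-\pi\,\ell_1(u_z),\qquad b(z)=(1-\pi)\,\ell_{-1}(u_z)-\underline L(\pi).
$$

Both functions are continuous on $[0,\infty]$, and only $a(0)$ and $b(\infty)$ can be infinite. Also $a\le0$ and $a(\infty)=0$.

For $t\in[0,\infty)$, multiply the properness inequality $\underline L(u_t)\le L(u_z,u_t)$ by $\pi t+1-\pi$. By (3), the result is

$$
\boxed{\,f(t)\ \ge\ t\,a(z)-b(z),\quad\text{with equality when }z=t.\,} \tag{10}
$$

**Proof of (7).** Let $0\le s<t<\infty$. By (10), $f(t)\ge f(s)+(t-s)a(s)$ and $f(s)\ge f(t)+(s-t)a(t)$. Hence

$$
a(s)\le\frac{f(t)-f(s)}{t-s}\le a(t). \tag{11}
$$

Since $a$ is continuous, $f'=a$ on $[0,\infty]$.

**Proof of (6).** By (10), $G(z)=\sup_t\{t\,a(z)-f(t)\}\le b(z)$. If $z$ is finite, $t=z$ attains the bound. If $z=\infty$, the expression in braces is $-f(t)=b(t)-t\,a(t)\ge b(t)$, and $b(t)\to b(\infty)$ as $t\to\infty$. So $G=b$ on $[0,\infty]$.

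**Proof of (5).** Take any task $\mathsf B$, and let $r$ be the likelihood ratio of its Bayes posterior $\eta^*$. By (1), the set $\{r=\infty\}$ is $\mathrm N$-null, and $\mathrm{dP}=r\,\mathrm{dN}$ outside it. Therefore

$$
\begin{aligned}
\mathbb I(\mathsf B)
&=\mathbb E_{\mathrm N}[\,r\,a(r)-b(r)\,] &&\text{by equality in (10)}\\
&=\mathbb E_{\mathrm P}[a(r)]-\mathbb E_{\mathrm N}[b(r)] &&\text{since }a(\infty)=0\\
&=\underline L(\pi)-\mathbb E_{\mathrm M}\big[\eta^*\ell_1(\eta^*)+(1-\eta^*)\ell_{-1}(\eta^*)\big] &&\text{by (1).}
\end{aligned} \tag{12}
$$

The integrals may be split because $a\le0$ and $-b\le\underline L(\pi)$. They are finite because the last integrand is the bounded function $\underline L(\eta^*)$.

Since $a=f'$ and $b=G$, the second line is $-\mathbb H(r\mid\mathsf B)$. The third line is $\Delta\underline{\mathbb L}(\eta^*,\mathrm M)$. Applying (12) to the task $\mathsf B_{\tilde\eta}$, whose Bayes posterior is $\tilde\eta$, gives (5). $\square$

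### I.2 Proof of Lemma 1

By (6), (7) and (1), we have in $(-\infty,+\infty]$

$$
\begin{aligned}
\mathbb H(r\mid\mathsf B)
&=\pi\,\mathbb E_{\mathrm P}[\ell_1(\eta)]+(1-\pi)\,\mathbb E_{\mathrm N}[\ell_{-1}(\eta)]-\underline L(\pi)\\
&=\mathbb E_{\mathrm M}[L(\eta,\eta^*)]-\underline L(\pi).
\end{aligned}
$$

Adding (12) gives (8), whose integrand is nonnegative by (2).

Now apply (8) to the task $\mathsf B_\eta$. For a strictly proper loss, the right side vanishes exactly when $\eta$ agrees $\mathrm M_\eta$-almost everywhere with the Bayes posterior of $\mathsf B_\eta$. This is Definition 1. $\square$

### I.3 Proof of Lemma 2

For finite $z$, equality in (10) reads $f(z)=zf'(z)-G(z)$. Hence $B_f(t\,\|\,z)=f(t)-tf'(z)+G(z)$. Put $t=\mathrm{dP}/\mathrm{dU}$ and $z=\tilde r$, and integrate against $\mathrm U$. The left side of (9) becomes $\mathbb I(\mathsf B)+\mathbb H(\tilde r\mid\mathsf B)$.

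Since $\tilde r$ is a function of $\tilde\eta$, we have $\mathbb H(\tilde r\mid\mathsf B)=\mathbb H(\tilde r\mid\mathsf B_{\tilde\eta})$. By (5), this equals $-\mathbb I(\mathsf B_{\tilde\eta})$. $\square$
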